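# SweepStop: A Polynomial-Time Approach to the Optimal Thresholds for Quickest Misinformation Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Kang, Wang and Ying showed that the optimal rule for detecting misinformation from a Markov stream of retweets compares the posterior with two thresholds per edge type. Their theorem defines these thresholds through a Bellman equation and gives no bound on the work needed to find them. This paper makes the theorem effective. A deterministic algorithm, SweepStop, computes every threshold to within $\epsilon$ in log-odds, in time polynomial in $1/\epsilon$ and the bit length of the model. The only assumption is that the two transition matrices have the same support. The guarantee covers the lower thresholds, which can be doubly exponentially small, and the computed rule is within a factor $e^\epsilon$ of optimal for all priors at once. We also prove that replacing $1/\epsilon$ by $\log(1/\epsilon)$ is #P-hard, even for i.i.d. observations.

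## 1 Introduction

A platform that monitors a suspicious article learns a little from each retweet, but each retweet also does harm if the article is false. Wei et al. [1] formulated this trade-off as an optimal stopping problem in which observations are costly only under the misinformation hypothesis. Their main theorem states that the optimal rule is described by time-independent thresholds, two for each edge type. Once the thresholds are known, detection is easy.

Finding the thresholds is harder. QuickStop, the algorithm of [1], runs value iteration on a uniform grid of beliefs and has no accuracy guarantee. There are two obstacles to such a guarantee. First, a small propagation cost $c$ leads to a long horizon, over which rounding errors accumulate. Second, the asymmetric cost typically pushes the lower thresholds down to $\exp(-\Theta(1/c))$, which is *doubly* exponentially small in the number of bits of $c$. In the main experiment of [1], they are already below $10^{-21}$. The value function is comparably small there, so even an exponentially accurate additive approximation of it does not locate them.

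This paper makes the following contributions.

- **Computing all thresholds.** We compute the thresholds themselves, each to a prescribed relative accuracy, in fully polynomial time (Theorem 1). No irreducibility, mixing rate, separation between the hypotheses, or lower bound on the prior is needed.
- **Algorithm and analysis.** SweepStop finds the lower thresholds one at a time. It uses linear programming near the thresholds and crosses the exponentially long intervals between them by Fourier inversion.
- **Hardness.** Computing a threshold to $n$ binary places is #P-hard (Theorem 2). This holds for i.i.d. observations with all costs between $1/2$ and $2$.

To our knowledge, earlier work characterizes the optimal rule, studies it asymptotically, or approximates optimal *values*. It gives neither a polynomial-time guarantee nor a hardness result for the thresholds. Section 6 reviews that work and credits the techniques we use.

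## 2 Model and Problem Statement

Each retweet has an edge type in $\mathcal Z=\{0,\dots,C-1\}$. Under $H_0$ (news) and $H_1$ (misinformation), the types $Z_k$ form Markov chains with transition probabilities $\alpha_0(z'|z)$ and $\alpha_1(z'|z)$, respectively. The first type has the same law under both hypotheses. Let $\pi\in(0,1)$ be the prior probability of $H_1$ and $\Pi_k$ the posterior. A rule that stops at time $T$ and declares $\delta_T$ costs
$$c_{\rm I}(1-\pi)\Pr(\delta_T=1|H_0)+c_{\rm II}\pi\Pr(\delta_T=0|H_1)+c\pi E[T|H_1].$$

Let $s^{(z)}(\pi)$ be the minimum remaining cost when the current type is $z$ and the posterior is $\pi$. Theorem 2 of [1] states that it is optimal to stop as soon as $\Pi_k\notin(\pi_l^{(Z_k)},\pi_u^{(Z_k)})$, where
$$\pi_l^{(z)}=\sup\{\pi:s^{(z)}(\pi)=c_{\rm II}\pi\},\qquad \pi_u^{(z)}=\inf\{\pi:s^{(z)}(\pi)=c_{\rm I}(1-\pi)\}.$$

Our problem is to compute these $2C$ numbers. The input consists of the two matrices and the three positive costs, given as rationals of total bit length at most $L$. We assume **common support**: $\alpha_0(z'|z)>0$ if and only if $\alpha_1(z'|z)>0$. In other words, no single retweet is conclusive.

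We work on the log-odds scale. Define
$$x=\ln\frac{c_{\rm I}(1-\pi)}{c_{\rm II}\pi},\qquad \kappa=\frac{c}{c_{\rm II}},\qquad f(x)=(1-e^x)^+,$$
and let $X_k$ be the value of $x$ at $\pi=\Pi_k$. A transition from $z$ to $z'$ adds
$$u(z,z')=\ln\frac{\alpha_0(z'|z)}{\alpha_1(z'|z)}$$
to $X_k$. Note that $|u|\le L$, $\kappa\ge2^{-L}$ and $C\le L$.

From now on, probabilities are under $H_1$ unless stated otherwise, and time is counted from the current state $(Z_0,X_0)=(z,x)$. By a change of measure, taking $\tau$ more observations and then making the best declaration costs $c_{\rm II}\pi E[\min\{1,e^{X_\tau}\}+\kappa\tau]$. Hence
$$s^{(z)}(\pi)=c_{\rm II}\pi\,(1-W(z,x)),\qquad W(z,x)=\sup_\tau E[f(X_\tau)-\kappa\tau].\tag{1}$$
Put $U(z,x)=W(z,x)-1+e^x$. The thresholds $\pi_u^{(z)}$ and $\pi_l^{(z)}$ become, respectively,
$$a_z=\sup\{x:U(z,x)=0\},\qquad b_z=\inf\{x:W(z,x)=0\}.$$
An error of $\epsilon$ on this scale changes both $\pi$ and $1-\pi$ by a factor of at most $e^\epsilon$.

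## 3 The Complexity of the Optimal Thresholds

We first record where the thresholds lie. Let $u_{\max}=\max|u(z,z')|$ and $d=\min_z \mathrm{KL}(\alpha_1(\cdot|z)\,\|\,\alpha_0(\cdot|z))$.

**Proposition 1.** *For every $z$, we have $-L\le a_z\le0\le b_z\le L/\kappa$. If $d>0$, then*
$$b_z\ge 0.98\,d/\kappa-4-u_{\max}.$$

For fixed matrices with $d>0$, fixed error costs and $c=2^{-n}$, the continuation interval therefore has length $\Theta(2^n)$. No grid of polynomial size resolves it, even on the log-odds scale. Our main theorem shows that its endpoints can nevertheless be found in polynomial time.

**Theorem 1.** *There is a deterministic algorithm with the following property. Given a model with common support and an accuracy $\epsilon$ with $1/\epsilon\in\mathbb N$, it runs in time polynomial in $L$ and $1/\epsilon$ and outputs rationals $\hat a_z\le0\le\hat b_z$ such that*
$$a_z\le\hat a_z\le a_z+\epsilon,\qquad b_z-\epsilon\le\hat b_z\le b_z\qquad\text{for all }z\in\mathcal Z.$$
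*Consider the rule that continues while $X_k\in(\hat a_{Z_k},\hat b_{Z_k})$ and then declares misinformation if and only if $X_k\le \hat a_{Z_k}$. For every prior $\pi\in(0,1)$, its cost is at most $e^\epsilon$ times the minimum cost.*

The next theorem shows that the dependence on the accuracy cannot be made polylogarithmic.

**Theorem 2.** *Given a model and an integer $n$ in unary, computing $a_z$ to within $2^{-n}$ is #P-hard under polynomial-time Turing reductions. This holds even when the observations are i.i.d., all transition probabilities are positive, $c_{\rm I}=1$, $c_{\rm II}=2$ and $c\in[1/2,1]$. Thus Theorem 1 cannot hold with running time polynomial in $L$ and $\log(1/\epsilon)$, unless every #P function is computable in polynomial time.*

In both theorems, $C$ is part of the input. Proposition 1 is proved in Appendix A.1, Theorem 1 in Appendices A.2 and A.3, and Theorem 2 in Appendix A.4.

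## 4 SweepStop: The Threshold Computation Algorithm

If $\kappa\ge1$, then $W=f$ and $a_z=b_z=0$, so assume $\kappa<1$. Also assume $\epsilon\le1/8$, and set
$$\gamma=\epsilon\,2^{-6L-3}.$$

A **strip** is an interval $[p,q]\subset[2,\infty)$ with rational endpoints, together with a label $A\subseteq\mathcal Z$. It represents a guess that the optimal rule continues on $[p,q]$ exactly at the types in $A$. The strip is **valid** if
$$b_{z'}>q+1\ \text{ for all }z'\in A,\qquad b_{z'}<p-1\ \text{ for all }z'\notin A.$$

The algorithm relies on an evaluator whose running time depends only logarithmically on the lengths of the strips.

**Proposition 2.** *Suppose we are given a type $z$, a rational $x\ge-L-1$, and at most $C+1$ disjoint strips contained in $[2,x]$. We can compute a rational $\hat W$ such that:*

*(a) $\hat W\le W(z,x-\epsilon)+3\gamma$, whether or not the strips are valid;*

*(b) $\hat W\ge W(z,x+\epsilon)-3\gamma$ if all strips are valid.*

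*If $x\le1$, so that there are no strips, we can also compute a rational $\hat U$ such that:*

*(c) $U(z,x-\epsilon)-3\gamma\le\hat U\le U(z,x+\epsilon)+3\gamma$.*

*The running time is polynomial in $L$, $1/\epsilon$, the bit length of $x$ and the strips, and the length of the part of $[0,x]$ outside the strips.*

The coarse error $\epsilon$ appears only in the argument of $W$, while the error in its value is exponentially small. This lets us locate the point where $W$ vanishes. Part (a) also ensures that a wrong guess never carries the search more than $\epsilon$ past a threshold.

**Algorithm 1: SweepStop (Offline)**

1. Mark all types as unresolved.
2. While some type is unresolved, do the following.
   - For a query point $x$, remove $(\tilde b_z-2,\tilde b_z+2)$ from $[2,x-2]$ for every resolved $z$. Use the remaining intervals as strips. Label each strip with all unresolved types and all resolved types whose $\tilde b_z$ lies to its right.
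   - Say that $z$ *passes* at $x$ if $\hat W>3\gamma$. Say that $x$ *passes* if all unresolved types pass at $x$.
   - Bisect over $\epsilon\mathbb Z\cap[-1,\lceil L/\kappa\rceil+1]$ to find an $x$ such that $x$ passes and $x+\epsilon$ fails.
   - Choose an unresolved $z$ that fails at $x+\epsilon$. Mark it as resolved, and set $\tilde b_z=x$ and $\hat b_z=\max\{x-\epsilon,0\}$.
3. For each $z$, bisect over $\epsilon\mathbb Z\cap[-L-1,1]$ to find an $x$ with $\hat U>3\gamma$ at $x$ and $\hat U\le3\gamma$ at $x-\epsilon$. Set $\hat a_z=\min\{x+\epsilon,0\}$.

### 4.1 Computational and Memory Complexities

The algorithm calls the evaluator $O(C^2(L+\log(1/\epsilon)))$ times. In each call, the part of $[0,x]$ outside the strips has length at most $4C+4$. Hence the total time and memory are polynomial in $L$ and $1/\epsilon$. The online detector is that of [1], written on the log-odds scale. It performs one addition and two comparisons per retweet.

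## 5 Illustration with the Weibo Model

Consider the Weibo matrices in Tables 1 and 2 of [1], with rows normalized to sum to one. The four row divergences are approximately $1.75$, $1.15$, $0.69$ and $0.296$, and $u_{\max}<3.6$. The main experiment of [1] uses $c_{\rm I}=c_{\rm II}=10$ and $c=0.05$, so $\kappa=0.005$. Proposition 1 gives
$$b_z\ge0.98\cdot0.29/0.005-7.6>49.$$
Hence $\pi_l^{(z)}<e^{-49}<10^{-21}$ for every type. A uniform belief grid with $10^{21}$ cells has no positive point at which it is optimal to declare news.

## 6 Related Work

Threshold rules for sequential testing go back to Wald and Wolfowitz [2], and Novikov [3] characterizes optimal tests for dependent observations. The misinformation model of [1] was extended to partially observed cascades in [4] and to multiple classes in [5]. Asymptotically optimal tests for hidden Markov and Markov data are studied in [6, 7].

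The closest computational work is that of Fauß and Zoubir [8]. They express the design of an optimal test for a Markov process as an infinite-dimensional linear program, which they solve numerically by discretization. Bordais and Raskin [9] approximate the value of a Markov decision process with a hidden, fixed environment, using exponential space when probabilities are given in binary. Feng, Liu and Liu [10] approximate the total variation distance between two $n$-step Markov chains in time polynomial in $n$. The guarantees in [9, 10] concern values rather than stopping boundaries. Bhattacharyya et al. [11] prove that computing the total variation distance between product distributions exactly is #P-complete, which is a fixed-sample counterpart of Theorem 2. Darwin and Kiefer [12] study the complexity of questions about the duration of the sequential probability ratio test.

Our proofs use several known ideas. These are linear programming over occupation measures [13], mollifying a Bellman inequality [14], the exponential accuracy of the trapezoidal rule [15], and Filon's treatment of oscillatory integrals [16]. The solution of the discounted problem in Appendix A.4 follows Darling, Liggett and Taylor [17] and Mordecki [18].

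## 7 Conclusions

We showed that all thresholds in the main theorem of [1] can be computed to relative accuracy $\epsilon$ in fully polynomial time, including those that are doubly exponentially small. We also showed that computing them to exponential accuracy is #P-hard. These are worst-case results: we have not optimized the polynomial or implemented the algorithm. We leave open whether common support can be dropped, and whether time polynomial in $L$ and $\log(1/\epsilon)$ is possible for fixed $C$.

## A Appendices

### A.1 Proof of Proposition 1

Let $P$ be the transition kernel of $(Z_k,X_k)$. It commutes with translations of $x$. By common support, $e^{X_k}$ is a martingale, so the maximal inequality gives
$$\Pr\Big(\sup_kX_k\ge X_0+y\Big)\le e^{-y}\qquad(y>0).\tag{2}$$

By truncation, the supremum in (1) may be restricted to bounded stopping times. Put $\tilde f(x)=(e^x-1)^+=f(x)-1+e^x$. Optional stopping gives
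$$U(z,x)=\sup_{\tau\text{ bounded}}E[\tilde f(X_\tau)-\kappa\tau].\tag{3}$$
Thus $W$ is nonincreasing in $x$ and $U$ is nondecreasing. Both are continuous because $f$ is Lipschitz. Also $f\le W\le1$ and $\tilde f\le U\le e^x$. It follows that $a_z\le0\le b_z$, and that $W(z,x)>f(x)$ exactly when $a_z<x<b_z$.

The Bellman equation for (1) is $W=\max\{f,PW-\kappa\}$. Let $\tau^*$ be the first $k$ with $X_k\notin(a_{Z_k},b_{Z_k})$. Then $W(Z_k,X_k)-\kappa k$, stopped at $\tau^*$, is a martingale. Since $0\le W\le1$, from every initial state we obtain
$$E\tau^*\le1/\kappa,\qquad W(z,x)=E[f(X_{\tau^*})-\kappa\tau^*].\tag{4}$$

Any $\tau\ge1$ earns at most $1-\kappa$, which is at most $f(x)$ when $x\le-L$. Hence $a_z\ge-L$. If $x\ge L/\kappa$, then $f(X_\tau)\le\mathbb I_{\{\tau>x/L\}}\le\kappa\tau$. Hence $b_z\le L/\kappa$.

Finally, suppose $d>0$ and $x\ge0$. Let $\tau$ be the first time that $X_k\le-4$. Since $X_k+dk$ is a supermartingale, $dE\tau\le x+4+u_{\max}$. Therefore
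$$W(z,x)\ge1-e^{-4}-\kappa(x+4+u_{\max})/d.$$
The right side is positive when $x\le0.98d/\kappa-4-u_{\max}$. ∎

### A.2 Proof of Theorem 1

We first show that $W$ and $U$ are not too flat at the thresholds.

**Lemma 1.** *For every $z$, $W(z,b_z-\epsilon)\ge8\gamma$ and $U(z,a_z+\epsilon)\ge8\gamma$.*

*Proof.* Start from $x=b_z-\epsilon/2$, where $W>0$. If $\tau^*=0$, then $x<0$, so $W(z,x-\epsilon/2)\ge1-e^{-\epsilon/2}\ge\epsilon/4$.

Otherwise $\tau^*\ge1$. Then (4) gives $\Pr(X_{\tau^*}<0)>\kappa$, and Proposition 1 gives $X_{\tau^*}\ge-2L$. Use the same stopping time, as a function of the types, from $x-\epsilon/2$. The expected reward increases by at least $\kappa e^{-2L}\epsilon/4\ge8\gamma$.

Next start from $x=a_z+\epsilon/2$. By (3), some bounded $\tau$ satisfies $E\tilde f(X_\tau)>\kappa E\tau$. If $\tau=0$, then $x>0$ and $U(z,x+\epsilon/2)\ge\epsilon/2$. If $\tau\ge1$, then the inequality $\tilde f(y+\epsilon/2)\ge e^{\epsilon/2}\tilde f(y)$ gives $U(z,x+\epsilon/2)\ge\kappa\epsilon/2\ge8\gamma$. ∎

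**Lower thresholds.** Proposition 2 and Lemma 1 imply two facts.

1. If $z$ passes at $x$, then $x<b_z+\epsilon$.
2. If the strips are valid and $x\le b_z-2\epsilon$, then $z$ passes at $x$.

Assume inductively that $|\tilde b_z-b_z|\le3\epsilon$ for all resolved types. Let $\beta$ be the smallest $b_z$ among the unresolved types.

We claim that the strips are valid at every query point $x<\beta+1$. Each resolved threshold is at distance at least $2-3\epsilon>1$ from each strip, on the side indicated by the label. Each unresolved threshold exceeds $x-1\ge q+1$. This proves the claim.

It follows that $-1$ passes. By fact 1, $\lceil L/\kappa\rceil+1$ fails. Bisection maintains a passing left endpoint and a failing right endpoint, so it finds the required $x$ even if the test is not monotone.

By fact 1, $x<\beta+\epsilon$, so the strips at $x+\epsilon$ are valid. Facts 1 and 2, applied to the chosen type, now give
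$$x-\epsilon<b_z<x+3\epsilon.$$
This completes the induction and shows that $b_z-4\epsilon\le\hat b_z\le b_z$.

**Upper thresholds.** By Proposition 2(c), $\hat U>3\gamma$ implies $x>a_z-\epsilon$. Together with Lemma 1, the same part shows that $x\ge a_z+2\epsilon$ implies $\hat U>3\gamma$. The test therefore fails at $-L-1$ and succeeds at $1$, and the point found by bisection satisfies $x-3\epsilon<a_z<x+\epsilon$. Thus $a_z\le\hat a_z\le a_z+4\epsilon$.

Running the algorithm with $\epsilon/8$ in place of $\epsilon$ gives the accuracy stated in the theorem. The running time was bounded in Section 4.1.

**Cost of the computed rule.** Put $V=1-W$. By (1), $V$ is nondecreasing in $x$ and $V(z,x+\epsilon)\le e^\epsilon V(z,x)$. If $x\ge\hat b_z$, then $V(z,x)\ge e^{-\epsilon}V(z,x+\epsilon)=e^{-\epsilon}$. If $x\le\hat a_z$, then $V(z,x)\ge V(z,x-\epsilon)=e^{x-\epsilon}$. Hence $\min\{1,e^x\}\le e^\epsilon V(z,x)$ wherever the computed rule stops.

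Its stopping time $\hat\tau$ is at most $\tau^*$. The martingale in Appendix A.1 therefore gives
$$E[\min\{1,e^{X_{\hat\tau}}\}+\kappa\hat\tau]\le e^\epsilon E[V(Z_{\hat\tau},X_{\hat\tau})+\kappa\hat\tau]=e^\epsilon V(z,x).$$
The likelihood ratio is bounded until $\hat\tau$, so the rule also stops almost surely under $H_0$. To finish, multiply by $c_{\rm II}\pi$, average over the first type, and add the cost $c\pi$ of the first observation. ∎

### A.3 Proof of Proposition 2

Set
$$\theta=\gamma^2,\qquad\eta=\theta^4,\qquad K=\lceil\ln(1/\eta)\rceil,\qquad v=\frac{\epsilon^2}{16K},\qquad h=\frac{\epsilon}{4K}.$$
Then $30L\le K=O(L+\log(1/\epsilon))$. All constants in $O(\cdot)$ are absolute. Every error in Steps 2 and 3, as applied below, is $O(L\theta/\kappa^2)=O(2^{-L}\gamma)$. By increasing $L$ to an absolute constant if necessary, we may assume that these errors sum to at most $\gamma/2$.

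Measures are on $\mathcal Z\times\mathbb R$, and distances refer to the real coordinate. We write $\|\cdot\|$ for the total variation norm, $\mathbf e_{z,x}$ for a unit point mass, and $\langle\nu,F\rangle=\int F\,d\nu$.

**Step 1: Gaussian sampling.** Let $\phi_t$ be the centered normal density with variance $tv$. Write $F_t=F*\phi_t$ for convolution in the real coordinate. For $s,t\ge1$ and all real $y,y'$,
$$\Big|h\sum_{g\in h\mathbb Z}\phi_t(g-y)-1\Big|\le\eta,\qquad \Big|\frac{h\sum_{g\in h\mathbb Z}\phi_s(y'-g)\phi_t(g-y)}{\phi_{s+t}(y'-y)}-1\Big|\le\eta.\tag{5}$$
Indeed, each expression compares $1$ with a lattice sum of a normal density whose variance is at least $v/2$. Since $v/h^2=K$, Poisson summation bounds the error by $2\sum_{j\ge1}e^{-9j^2K}\le\eta$. Direct calculation also gives
$$\phi_t(y)\le2\eta\,\phi_{2t}(y)\qquad(1\le t\le4,\ |y|\ge\epsilon).\tag{6}$$

For a finite signed measure $\nu$, define a measure on $\mathcal Z\times h\mathbb Z$ by
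$$(S_t\nu)(z',g)=h\int\phi_t(g-y)\,\nu(z',dy).$$
By (5), $\|S_t\nu\|\le(1+\eta)\|\nu\|$. If $|F|\le1$ and $Q$ is a nonnegative translation-invariant kernel with total mass at most $M$, then integrating (5) gives
$$|\langle S_t\nu,F_s\rangle-\langle\nu,F_{s+t}\rangle|\le\eta\|\nu\|,\tag{7}$$
$$\|S_s((S_t\nu)Q)-S_{s+t}(\nu Q)\|\le2\eta M\|\nu\|.\tag{8}$$

Define $Dm=S_1(mP-m)$. Then $\|Dm\|\le4\|m\|$, and (8) implies
$$\|DS_t\nu-S_{t+1}(\nu P-\nu)\|\le4\eta\|\nu\|.\tag{9}$$

We call the following consequence of (6) *locality*. For $1\le t\le4$, the part of $S_t\nu$ at distance at least $\epsilon$ from the support of $\nu$ has norm $O(\eta\|\nu\|)$. Since $P$ moves mass by at most $L$, the same bound holds for the part of $D\nu$ at distance at least $K$.

**Step 2: A concave program on the whole lattice.** For a finite nonnegative measure $m$ on $\mathcal Z\times h\mathbb Z$, define
$$\rho_m=S_3\mathbf e_{z,x}+Dm,\qquad \Psi(m)=\sum_{z',g}\min\{\rho_m(z',g)f_1(g),\ \rho_m(z',g)\}-\kappa\|m\|.$$
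Here $m$ plays the role of the occupation measure of a stopping rule, and $\rho_m$ plays the role of its stopping distribution. Since $0\le f_1\le1$ and $\kappa<1$,
$$|\Psi(m)-\Psi(m')|\le5\|m-m'\|.\tag{10}$$

For $r=\pm\epsilon$, let $\tau_r$ be the first $k$ with $X_k+r\notin(a_{Z_k},b_{Z_k})$. This is the optimal rule for the chain shifted by $r$. Let
$$\mu=\sum_{k\ge0}\Pr(k<\tau_r,\ (Z_k,X_k)\in\cdot).$$
By (4), $\|\mu\|=E\tau_r\le1/\kappa$.

**Lemma 2.** *For every $m\ge0$, we have $\Psi(m)\le W_4(z,x)+O(\eta(1+\|m\|))$. Moreover,*
$$\Psi(S_2\mu)\ge E[f_4(X_{\tau_r})-\kappa\tau_r]-O(\eta/\kappa).$$

*Proof.* Since $f_1\le W_1\le1$, the sum in $\Psi(m)$ is at most $\langle\rho_m,W_1\rangle$. By (7), this equals
$$W_4(z,x)+\langle m,PW_2-W_2\rangle+O(\eta(1+\|m\|)).$$
Convolving the inequality $PW-W\le\kappa$ with $\phi_2$ gives $PW_2-W_2\le\kappa$. This proves the first claim.

Let $\nu$ be the law of $(Z_{\tau_r},X_{\tau_r})$. Then $\nu=\mathbf e_{z,x}+\mu P-\mu$. By (9), $\rho_{S_2\mu}$ is within $4\eta/\kappa$ of the nonnegative measure $S_3\nu$. Now apply (7) to $\langle S_3\nu,f_1\rangle$ and use $\|S_2\mu\|\le(1+\eta)E\tau_r$. ∎

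**Step 3: Compressing the strips.** Discard all strips shorter than $7K$. This adds $O(KL)$ to the uncovered length. For each remaining strip $([p,q],A)$, define

- its *entry zone*, $[q-K-L-1,\ q-K+1]$;
- its *core*, $[p+2K,\ q-2K]$;
- its *interior*, $[p+3K,\ q-3K]$.

Define the translation-invariant kernel
$$G_A((z',y),\cdot)=\sum_{k\ge0}(1-\theta)^k\Pr\big(Z_0,\dots,Z_k\in A,\ (Z_k,X_k)\in\cdot\ \big|\ Z_0=z',X_0=y\big).$$
Its total mass is at most $1/\theta$.

We use two kinds of *generators*.

1. The unit masses at the lattice sites in $[-K,x+2K]$ that lie outside all cores.
2. For each strip, each $z'\in A$ and each lattice point $g'$ in the entry zone, the restriction of $S_1(\mathbf e_{z',g'}G_A)$ to the core.

Let $\mathcal M$ be the set of nonnegative combinations of generators whose coefficients sum to at most $1/\theta$. Every $m\in\mathcal M$ has $\|m\|\le2/\theta^2$.

Call a lattice site *checked* if it lies in $[-2K,x+3K]$ and outside all interiors. Let $\Psi^\circ$ be $\Psi$ with its sum restricted to checked sites. There are polynomially many generators and checked sites.

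**Lemma 3.** *For all $m\in\mathcal M$, we have $|\Psi(m)-\Psi^\circ(m)|=O(\eta/\theta^2)$, whether or not the strips are valid.*

*Proof.* By locality, the part of $\rho_m$ outside $[-2K,x+3K]$ has norm $O(\eta/\theta^2)$. On the interiors, $f_1\le2\eta$ by (6). It therefore suffices to bound the negative part of $\rho_m$ on the interiors. Since $S_3\mathbf e_{z,x}\ge0$, it is enough to show that for each generator $w$, the negative part of $Dw$ has mass $O(\eta/\theta)$ there.

Locality gives this bound except on the interior of the strip to which $w$ belongs, if there is one. For that strip, let $\Gamma=\mathbf e_{z',g'}G_A$ be the measure defining $w$. The measure $S_1\Gamma-w$ vanishes on the core. By locality and (9), $Dw$ is within $O(\eta/\theta)$ of $S_2(\Gamma P-\Gamma)$ on the interior.

The definition of $G_A$ gives $\Gamma\le\mathbf e_{z',g'}+\Gamma P$. Hence $S_2(\Gamma P-\Gamma)\ge-S_2\mathbf e_{z',g'}$. By locality, $S_2\mathbf e_{z',g'}$ has mass $O(\eta)$ on the interior. ∎

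**Lemma 4.** *If all strips are valid, then some $m\in\mathcal M$ satisfies $\|m-S_2\mu\|=O(L\theta/\kappa^2)$.*

*Proof.* Fix a strip and put $J=[p+K,q-K]$. By validity, the rule $\tau_r$ continues on $[p,q]$ exactly at the types in $A$.

Let $\zeta$ be the first time that $X_k\le q-K$. Let $\sigma$ be the law of $(Z_\zeta,X_\zeta)$ on the event $\{\zeta<\tau_r\}$. Since $x\ge q$, this subprobability measure is supported on $A\times[q-K-L,q-K]$. We claim that
$$\|(\mu-\sigma G_A)|_J\|\le\theta/\kappa^2+2\eta/\kappa+2\eta/\theta.\tag{11}$$

The chain does not visit $J$ before $\zeta$. We may therefore compute both measures in (11) from a chain started with law $\sigma$. Until this chain first leaves $[p,q]$, the two measures count the same visits, apart from the factor $(1-\theta)^k$. By (4) and the Markov property, the effect of that factor is at most
$$\theta\sum_{k\ge1}k\Pr(\tau_r>k)=\theta\sum_{j\ge1}E(\tau_r-j)^+\le\frac\theta\kappa\sum_{j\ge1}\Pr(\tau_r>j)\le\frac\theta{\kappa^2}.$$

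A visit to $J$ after leaving $[p,q]$ requires one of two events. Either the chain rises by $K$ from its starting point, or it exits below $p$ and then rises by $K$. By (2), their total probability is at most $2\eta$. From the first such visit onward, the expected contribution is at most $1/\kappa$ for $\mu$ and at most $1/\theta$ for $\sigma G_A$. This proves (11).

Give the generator indexed by $(z',g')$ the coefficient $(S_1\sigma)(z',g')$. By locality, $S_1\sigma$ has mass $O(\eta)$ outside the entry zone. By (8), the resulting combination is within $O(\eta/\theta)$ of $S_2(\sigma G_A)$ on the core. By (11) and locality, it is therefore within $O(\theta/\kappa^2)$ of $S_2\mu$ on the core. Do this for every strip.

At the other sites in $[-K,x+2K]$, set $m=S_2\mu$. The measure $\mu$ has no mass below $-L-1$. By (2) and (4), it has mass at most $\eta/\kappa$ above $x+K$. Thus $S_2\mu$ has mass $O(\eta/\kappa)$ outside $[-K,x+2K]$.

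Finally, the coefficients sum to at most $2/\kappa+2(C+1)\le1/\theta$, so $m\in\mathcal M$. ∎

**Step 4: Solving the compressed program.** We use three standard polynomial-time procedures: approximating the real roots of a rational polynomial [19], evaluating elementary functions and the normal distribution function to a given number of bits [20], and rational linear programming [21].

**Lemma 5.** *Let $z',z''\in A$, $g\in h\mathbb Z$ and $n\ge1$. Put $H(\cdot)=S_1(\mathbf e_{z',0}G_A)(z'',\cdot)$. The sum $\sum_{k=0}^{n-1}H(g+kh)$ can be computed to within $2^{-B}$ in time polynomial in $L$, $1/\epsilon$, $B$, and the bit lengths of $g$ and $n$.*

*Proof.* For $\lambda\in(0,1)$, put $H_\lambda(g)=\sum_{k\ge0}\lambda^kH(g+kh)$. The desired sum differs from $H_\lambda(g)-H_\lambda(g+nh)$ by $O(n(1-\lambda)/\theta)$. It therefore suffices to compute $H_\lambda$ for a $\lambda$ such that $1-\lambda$ is a small power of two of polynomial bit length.

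Let $Q(\omega)$ be the matrix with entries $\alpha_1(j'|j)e^{i\omega u(j,j')}$ for $j,j'\in A$, with zero entries for impossible transitions. In the next formula, $\pi$ denotes the circle constant. Fourier inversion gives
$$H_\lambda(g)=\frac h{2\pi}\int_{\mathbb R}e^{-i\omega g}\,\frac{e^{-v\omega^2/2}\,[(I-(1-\theta)Q(\omega))^{-1}]_{z'z''}}{1-\lambda e^{-i\omega h}}\,d\omega.$$
The integrand has modulus at most $e^{-v\omega^2/2}/(\theta(1-\lambda))$. We may therefore restrict the integral to $[-\Omega,\Omega]$, with $\Omega$ polynomially bounded.

By Cramer's rule, the fraction can be written with denominator
$$(1-\lambda e^{-i\omega h})\det(I-(1-\theta)Q(\omega)).$$
The eigenvalues of $Q(\omega)$ lie in the closed unit disc, so this denominator has modulus at least $(1-\lambda)\theta^C$.

Replace each exponential in the fraction by a Taylor polynomial with rounded coefficients, leaving $e^{-i\omega g}$ unchanged. The arguments of these exponentials are polynomially bounded on $[-\Omega,\Omega]$, so polynomial degree and precision give the required accuracy. Compute the determinant and cofactor, and multiply the numerator and denominator by the conjugate of the denominator. The fraction becomes $N(\omega)/R(\omega)$, where $N\in\mathbb Q[i][\omega]$ and $R\in\mathbb Q[\omega]$. Moreover, $2^{-B_1}\le R\le2^{B_1}$ on $[-\Omega,\Omega]$ for a polynomially bounded integer $B_1$.

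Unless $R$ is constant, at most $(2B_1+1)\deg R$ points satisfy $R=2^j$ for an integer $|j|\le B_1$. Cut $[-\Omega,\Omega]$ at rational approximations of these points. Since $|R'|$ is at most exponentially large, polynomial precision ensures that $\max R/\min R\le3$ on every piece.

On a given piece, let $R_0$ be three times the value of $R$ at the midpoint. Then $0\le1-R/R_0\le8/9$, and
$$\frac1R=\frac1{R_0}\sum_{j\ge0}\Big(1-\frac R{R_0}\Big)^j.$$
Polynomially many terms of this series suffice.

It remains to integrate $e^{-i\omega g}$ times a polynomial over polynomially many rational intervals. This is immediate if $g=0$. Otherwise $|g|\ge h$, and repeated integration by parts gives a closed form. That form involves only rational arithmetic and the values of $e^{-i\omega g}$ at the endpoints, which can be computed in time polynomial in the bit lengths and the precision. ∎

By translation invariance, Lemma 5 supplies the individual values and the total mass of every generator $w$. Because of the Gaussian tails, computing $Dw$ at a checked site to polynomially many bits requires only polynomially many nearby values of $w$. The numbers $f_1(g)$ can be expressed through the normal distribution function, and are negligible for large positive $g$.

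As a function of the coefficients of $m$, $\Psi^\circ$ is a sum of minima of two affine functions, minus a linear function. Maximizing it over $\mathcal M$ is thus a linear program of polynomial size. The coefficients of $m$ sum to at most $1/\theta$, so rounding the data to polynomially many bits changes the objective uniformly by at most $\gamma/2$. Let $\hat W$ be the optimal value of the rounded program.

**Step 5: Removing the smoothing.** Lemmas 2 and 3 give
$$\hat W\le W_4(z,x)+\gamma.\tag{12}$$
If the strips are valid, then Lemmas 2–4 and (10) give
$$\hat W\ge E[f_4(X_{\tau_r})-\kappa\tau_r]-\gamma\qquad(r=\pm\epsilon).\tag{13}$$

By monotonicity and (6), $W_4(z,x)\le W(z,x-\epsilon)+2\eta$. This proves (a). Similarly, $f_4(y)\ge f(y+\epsilon)-2\eta$. Taking $r=\epsilon$ in (13) and using (4) proves (b).

For (c), let $\hat U$ be a rational within $\gamma$ of $\hat W-1+e^{x+2v}$. Gaussian convolution gives the exact identities
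$$U_4(z,x)=W_4(z,x)-1+e^{x+2v},\qquad \tilde f_4(y)=f_4(y)-1+e^{y+2v}.$$
The martingale $e^{X_k}$ is bounded up to $\tau_{-\epsilon}$, so $Ee^{X_{\tau_{-\epsilon}}}=e^x$. Therefore (12) and (13) imply
$$E[\tilde f_4(X_{\tau_{-\epsilon}})-\kappa\tau_{-\epsilon}]-2\gamma\le\hat U\le U_4(z,x)+2\gamma.$$

Since $x\le1$ and $U(z,y)\le e^y$, monotonicity and (6) give
$$U_4(z,x)\le U(z,x+\epsilon)+6\eta,\qquad \tilde f_4(y)\ge\tilde f(y-\epsilon)-2\eta e^y.$$
Finally, (4) and optional stopping give $E[\tilde f(X_{\tau_{-\epsilon}}-\epsilon)-\kappa\tau_{-\epsilon}]=U(z,x-\epsilon)$. Since $6\eta\le\gamma$, part (c) follows. ∎

### A.4 Proof of Theorem 2

We reduce from counting perfect matchings, which is #P-complete [22]. Symbols introduced in this subsection are local to it.

**The instance.** Take a graph with $2k$ vertices and $m\ge1$ edges. Assign the first $2k$ primes to its vertices. Let $N$ be their product, and let $n_e$ be the product of the two primes on edge $e$.

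Choose rationals $y\in(0,1]$ and $t\in(0,1/(2N)]$. The observations are i.i.d. Their types are the edges of the graph and two extra symbols $\bot_0,\bot_1$. Set
$$\alpha_1(e)=t/m,\qquad\alpha_0(e)=t\,y\,n_e/m,$$
and put the remaining mass of $\alpha_i$ on $\bot_i$. Let $c_{\rm I}=1$, $c_{\rm II}=2$ and $c=1-t$. We remove the zero probabilities at the end of the proof.

With $\ell=(1-\pi)/\pi$, the normalized value $s(\pi)/\pi$ equals
$$F(\ell)=\inf\big\{\ell\Pr(\delta=1|H_0)+2\Pr(\delta=0|H_1)+cE[\tau|H_1]\big\},$$
where the infimum is over rules that take $\tau$ further observations and declare $\delta$. The upper threshold is $a_z=\ln(\ell^*/2)$, where $\ell^*=\sup\{\ell:F(\ell)=\ell\}$.

**A formula for the threshold.** Let $e_1,e_2,\dots$ be independent uniform edges, and put $\Lambda_j=\prod_{i\le j}yn_{e_i}$, with $\Lambda_0=1$.

After observing $\bot_i$, it is optimal to declare $H_i$ at once, at no further cost. A rule is therefore described by the time $\tau\le\infty$ at which it stops if it has seen only edges. Its propagation cost is $1-Et^\tau$, and its least error cost is $E[t^\tau\min\{\ell\Lambda_\tau,2\}]$. Here terms containing $t^\tau$ are zero when $\tau=\infty$. Waiting for an extra symbol is better than stopping whenever $\ell\Lambda_j>1$, so
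$$F(\ell)=1-\sup_\tau E[t^\tau(1-\ell\Lambda_\tau)].$$

Let $Y$ be independent of the edges, with $\Pr(Y\ge j)=t^j$ for integers $j\ge0$. Put $I=\min_{0\le j\le Y}\Lambda_j$ and $\ell_0=EI\in[1/2,1]$. By memorylessness,
$$E[t^\tau(1-\ell\Lambda_\tau)]=E\Big[\Big(1-\frac\ell{\ell_0}\min_{\tau\le j\le Y}\Lambda_j\Big)\mathbb I_{\{\tau\le Y\}}\Big]\le E\Big(1-\frac{\ell I}{\ell_0}\Big)^+.$$
Equality holds when $\tau$ is the first $j$ with $\ell\Lambda_j\le\ell_0$. Hence $F(\ell)=E\min\{1,\ell I/\ell_0\}$. Since $I\le1$ and $\Pr(I=1)>0$, it follows that $\ell^*=\ell_0$.

Spitzer's identity [23] states that every real random walk $S_j$ with $S_0=0$ satisfies
$$\sum_{j\ge0}t^jE\exp\Big(\min_{0\le i\le j}S_i\Big)=\exp\Big(\sum_{j\ge1}\frac{t^j}jEe^{\min\{S_j,0\}}\Big)\qquad(0<t<1).$$
Applying it to $S_j=\ln\Lambda_j$ and multiplying by $1-t$ gives
$$-\ln\ell^*=\sum_{j\ge1}\frac{t^j}jA_j(y),\qquad A_j(y)=E(1-\Lambda_j)^+\in[0,1].\tag{14}$$

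**Recovering the count.** Let $q$ be the denominator of $y$, and put $Q=k!\,(mq)^k$. For $j\le k$, the number $A_j(y)/j$ is an integer multiple of $1/Q$ and does not depend on $t$.

Choose $t=1/(10QN)$, and suppose that (14) is known to within $t^{k+1}$. For $j=1,\dots,k$ in turn, subtract the earlier terms and divide by $t^j$. The result is within $3t<1/(2Q)$ of $A_j(y)/j$, so rounding recovers that number exactly. Thus polynomially many bits of $\ell^*$ determine $A_k(y)$.

For a sequence $\mathbf s$ of $k$ edges, let $n_{\mathbf s}$ be the product of their values $n_e$. If $J$ is a positive integer and $J<y^{-k}<J+1$, then
$$m^kA_k(y)=\#\{\mathbf s:n_{\mathbf s}\le J\}-y^k\sum_{\mathbf s:\,n_{\mathbf s}\le J}n_{\mathbf s}.$$
Two distinct values of $y$ in this range therefore determine $\#\{\mathbf s:n_{\mathbf s}\le J\}$. The range has length at least $1/(k(J+1)^2)$, so bisection finds two such rationals of polynomial bit length.

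Do this for $J=N-1$ and $J=N$, and subtract. We obtain $\#\{\mathbf s:n_{\mathbf s}=N\}$. By unique factorization, this is $k!$ times the number of perfect matchings.

**Making all probabilities positive.** For an integer $M\ge2$, mix each $\alpha_i$ with the uniform distribution, giving the latter weight $M^{-3}$. Let $\bar F$ and $\bar\ell^*$ refer to the new model. Both $\ell^*$ and $\bar\ell^*$ are at most $2$.

Fix $\ell\le2$. In either model, we need only consider rules of cost at most $2$, and these have $E[\tau|H_1]\le4$. Stopping such a rule after $M$ observations and declaring news adds at most $8/M$ to its cost. Under either hypothesis, the first $M$ observations in the two models can be coupled to agree except with probability $M^{-2}$. The costs of the truncated rule in the two models therefore differ by at most $(M+4)/M^2$. Hence
$$|F(\ell)-\bar F(\ell)|\le13/M\qquad(\ell\le2).\tag{15}$$

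The function $\ell-F(\ell)$ is a supremum of affine functions of $\ell$. Declaring misinformation immediately gives the zero function, and every other deterministic rule has intercept at most $-1/2$. Taking rules whose affine functions are positive just above $\ell^*$ shows that
$$\ell-F(\ell)\ge\frac{\ell/\ell^*-1}2\ge\frac{\ell-\ell^*}4\qquad(\ell\ge\ell^*).$$
The same bound holds for $\bar F$ and $\bar\ell^*$. Evaluating (15) at the larger of the two thresholds gives $|\ell^*-\bar\ell^*|\le52/M$.

An $M$ of polynomial bit length therefore preserves all the precision needed in (14). Four threshold computations, each for an i.i.d. model with positive probabilities, determine the number of perfect matchings. ∎
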